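\documentclass[preprint,authoryear,12pt]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,fullpage,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\def\prob{\mathbb{P}}
\def\expt{\mathbb{E}}
\def\real{\mathbb{R}}

\begin{document}

\begin{frontmatter}
\title{Sharp speed--accuracy inequalities for time-dependent Wiener diffusion models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
When evidence accumulates at a constant rate from an unbiased starting point, accuracy $P^+$ and mean decision time obey the identity $\sigma^2\expt[\tau]/\zeta^2=\Lambda(P^+)$. Here $\pm\zeta$ are the thresholds, $\sigma$ is the diffusion rate, and $\Lambda(p)=2(2p-1)/\log(p/(1-p))$. The identity fails when the drift changes during a decision, and such models have mostly been studied by computing one drift profile at a time.

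We prove that for fixed thresholds, diffusion rate and starting point, every locally bounded deterministic drift profile satisfies
\[
\expt[\Lambda(\pi(\tau))]\;\le\;\sigma^2\expt[\tau]/\zeta^2\;\le\;\Lambda(P^+),
\]
where $\pi(t)$ is the accuracy of decisions made at time $t$. Constant drift with an unbiased start attains both bounds, and no other such model attains the upper one. Thus, at a given threshold and mean decision time, constant drift makes the fewest errors. The bounds also bracket $\zeta/\sigma$ in terms of choices and decision times, with no knowledge of the drift. We extend the upper bound to collapsing thresholds, self-excitation and trial-to-trial variability of drift and starting point, and the lower bound to piecewise continuous thresholds and leaky integration.
\end{abstract}
\end{frontmatter}

\section{Introduction}

Two-alternative decisions are commonly modeled by a Wiener process that drifts until it reaches one of two thresholds \citep{Ratcliff1978,Bogacz2006}. Much of the usefulness of this model comes from one exact relation. Suppose that the drift is constant, the process starts midway between the thresholds $\pm\zeta$, and the diffusion rate is $\sigma$. Then the decision time $\tau$ and the probability $P^+$ of reaching the upper threshold satisfy
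\begin{equation}\label{eq:classical}
\frac{\sigma^2\expt[\tau]}{\zeta^2}=\Lambda(P^+),\qquad
\Lambda(p):=\frac{2(2p-1)}{\log\big(p/(1-p)\big)}.
\end{equation}
The drift does not appear in \eqref{eq:classical}, so response caution can be separated from the quality of the evidence.

In many tasks, however, the drift changes within a trial, for instance as attention narrows or moves between options \citep{White2011,Krajbich2010}. Building on \citet{Ratcliff1980}, \citet{Srivastava2017} used martingales to compute hitting probabilities and mean decision times for any number of stages with constant parameters. Their formulas require the time course of the drift, which an experimenter seldom knows. Replacing it by a time average can give inconsistent estimates \citep{Liu2026}. One would therefore like to know what remains of \eqref{eq:classical} when nothing is assumed about that time course.

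In this article we show that the identity becomes a pair of sharp inequalities. Let $\pi(t)$ be the probability of the upper response among decisions made at time $t$, so that $P^+=\expt[\pi(\tau)]$. The function $\Lambda$ is concave. We prove that, for fixed $\zeta$ and $\sigma$, any fixed starting point and any locally bounded deterministic drift, the mean decision time lies between the two sides of Jensen's inequality:
\begin{equation}\label{eq:intro}
\expt\big[\Lambda(\pi(\tau))\big]\;\le\;\frac{\sigma^2\expt[\tau]}{\zeta^2}\;\le\;\Lambda\big(\expt[\pi(\tau)]\big).
\end{equation}
The upper bound is a counterpart of the theorem of \citet{Wald1948}. For Wiener processes, that theorem says that at a given constant drift and mean decision time, constant thresholds make the fewest errors. Here we find that at given constant thresholds and mean decision time, constant drift makes the fewest errors.

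After fixing notation in \S\ref{sec:notation}, we review the single-stage model in \S\ref{sec:single}. The main results are stated in \S\ref{sec:main} and extended to time-varying thresholds in \S\ref{sec:thresholds}. We draw some consequences in \S\ref{sec:examples} and compare with earlier work in \S\ref{sec:discussion}. The appendices contain the proofs and an extension to Ornstein--Uhlenbeck (O-U) processes.

\section{Notation and terminology}\label{sec:notation}

\subsection{The time-dependent model}\label{subsec:model}

The evidence evolves according to
\begin{equation}\label{eq:model}
dx(t)=\mu(t)\,dt+\sigma(t)\,dW(t),\qquad x(0)=x_0 .
\end{equation}
We assume that $\mu$ and $\sigma>0$ are deterministic and measurable, that $\mu$, $\sigma$ and $1/\sigma$ are bounded on bounded intervals, and that the accumulated variance
\[
v(t):=\int_0^t\sigma(t')^2\,dt'
\]
tends to infinity. The thresholds are $\pm\zeta(t)$, where $\zeta$ is positive and right-continuous, has positive finite left limits, and has finitely many jumps in each bounded interval. The starting point is a number with $|x_0|<\zeta(0)$. Unless stated otherwise, $\zeta$ is constant.

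We call \eqref{eq:model} the \emph{time-dependent model}. It contains the multistage models of \citet{Srivastava2017}. When all parameters are constant we call it the \emph{single-stage model}, and when $x_0=0$ we call it \emph{unbiased}.

The decision time is $\tau=\inf\{t:|x(t)|\ge\zeta(t)\}$, and the response is the sign of $x(\tau)$. We write
\[
F^\pm(t)=\prob[\tau\le t,\ \pm x(\tau)>0],\qquad P^\pm=F^\pm(\infty),\qquad
\pi(t)=\prob[x(\tau)>0\mid\tau=t],
\]
and $f^\pm$ for the densities of $F^\pm$ when they exist. Both $F^+$ and $F^-$ are strictly increasing, since $x$ follows any given continuous path from $x_0$ closely with positive probability. If the upper response is the correct one, $P^+$ is the accuracy and $\pi$ is the \emph{conditional accuracy function}.

\subsection{The logarithmic mean}

The logarithmic mean of $\xi_1,\xi_2>0$ is
\[
L(\xi_1,\xi_2)=\frac{\xi_1-\xi_2}{\log\xi_1-\log\xi_2}=\int_0^1\xi_1^{z}\xi_2^{1-z}\,dz,
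\]
extended by continuity to $\xi_1=\xi_2$ and to $\xi_1\xi_2=0$. It is concave, homogeneous of degree one, and at most $(\xi_1+\xi_2)/2$. We have $\Lambda(p)=2L(p,1-p)$. Hence $\Lambda$ is strictly concave on $[0,1]$ and symmetric about $1/2$, with $\Lambda(1/2)=1$ and $\Lambda(0)=\Lambda(1)=0$. Also,
\begin{equation}\label{eq:tanh}
\Lambda(p)=\frac{\tanh m}{m}\qquad\text{when}\quad p=\frac{e^{m}}{2\cosh m}.
\end{equation}

\section{Martingale identities for the single-stage model}\label{sec:single}

Let the parameters be constant and put $s=\mu/\sigma^2$. Optional sampling applied to the martingales $x(t)-\mu t$ and $\exp(-2sx(t))$ gives
\[
\expt[x(\tau)]=x_0+\mu\expt[\tau],\qquad \expt[e^{-2sx(\tau)}]=e^{-2sx_0}.
\]
If $x_0=0$, then $P^+/P^-=e^{2s\zeta}$, and \eqref{eq:classical} follows. In this case Girsanov's theorem and symmetry also give $f^+(t)=e^{2s\zeta}f^-(t)$, so the response is independent of the decision time.

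For a general starting point, eliminating $x_0$ gives
\begin{equation}\label{eq:biased}
\sigma^2\expt[\tau]=\frac{1}{2s^2}\log\expt\Big[e^{-2s(x(\tau)-\expt[x(\tau)])}\Big],
\end{equation}
with the limiting value when $s=0$. An inequality of \citet{Kearns1998}, proved in full by \citet{Berend2013}, states that
\[
\log\big((1-p)e^{-zp}+pe^{z(1-p)}\big)\le z^2\Lambda(p)/8,\qquad p\in[0,1],\ z\in\real .
\]
With $z=-4s\zeta$, it says exactly that \eqref{eq:biased} is at most $\zeta^2\Lambda(P^+)$. Thus the single-stage case of the upper bound in \eqref{eq:intro} is the Kearns--Saul inequality.

With two or more stages these identities no longer close. Each stage contributes terms involving the distribution of the undecided paths \citep{Srivastava2017}. We need a way to control that distribution without knowing the drift.

\section{Analysis of the time-dependent model}\label{sec:main}

\subsection{The speed--accuracy inequalities}

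\begin{theorem}\label{thm:main}
Consider the model of \S\ref{subsec:model} with constant thresholds $\pm\zeta$. Then $\tau$ is almost surely finite, and
\begin{equation}\label{eq:main}
\expt\big[\Lambda(\pi(\tau))\big]\;\le\;\frac{\expt[v(\tau)]}{\zeta^2}\;\le\;\Lambda(P^+).
\end{equation}
The upper bound is an equality if and only if $x_0=0$ and $\mu/\sigma^2$ is almost everywhere constant. In that case the lower bound is also an equality.
\end{theorem}

For constant $\sigma$ we have $v(\tau)=\sigma^2\tau$, and \eqref{eq:main} is \eqref{eq:intro}. The upper bound and the statements about equality are proved in \ref{app:upper}, using the result of the next subsection. The lower bound is a case of Theorem~\ref{thm:thresholds}(i) below.

\subsection{An optional sampling inequality}\label{subsec:osi}

A martingale built for one drift is generally neither a submartingale nor a supermartingale under another. We show that, under a condition at the thresholds, its optional sampling identity nevertheless survives as an inequality.

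In this subsection $\zeta=\sigma=1$. Fix a \emph{reference model} of the form \eqref{eq:model}, with a smooth drift $\mu_*(t)$, starting point $x_*\in(-1,1)$, and first passage densities $f_*^\pm$. We compare it with a process
\begin{equation}\label{eq:competitor}
dx(t)=b(t,x(t))\,dt+dW(t),\qquad x(0)=x_0\in(-1,1).
\end{equation}
We call $b:[0,\infty)\times[-1,1]\to\real$ \emph{admissible} if it is measurable, nondecreasing in $x$, and, on each bounded time interval, bounded and uniformly Lipschitz in $x$. Every locally bounded drift $\mu(t)$ is admissible.

\begin{theorem}\label{thm:osi}
Let $V$ be a smooth function on $[0,\infty)\times[-1,1]$ such that
\begin{enumerate}[(a)]
\item $V_t+\frac12V_{xx}+\mu_*(t)V_x=0$, and $V,V_x\to0$ uniformly as $t\to\infty$;
\item $f_*^-(t)V_x(t,-1)=-f_*^+(t)V_x(t,1)\ge0$ for all $t>0$.
\end{enumerate}
Then, for every admissible $b$ and every $x_0$, the process \eqref{eq:competitor} satisfies
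\[
\expt\big[V(\tau,x(\tau));\,\tau<\infty\big]\le V(0,x_*).
\]
Equality holds for the reference model.
\end{theorem}

The proof is in \ref{app:osi}. To interpret (b), regard $V(t,\pm1)$ as the payoff for each response at time $t$. Changing the drift amounts to shifting both thresholds together. The equality in (b) says that such a shift has no first-order effect on the expected payoff, and the sign says that narrowing the thresholds gives no first-order gain. The theorem shows that these local conditions force global optimality among all drifts.

Taking an unbiased single-stage model as the reference gives explicit inequalities. For $\rho>0$, let $\phi^\pm(\rho)=\int_0^\infty e^{-\rho t}\,dF^\pm(t)$.

\begin{corollary}\label{cor:laplace}
Consider \eqref{eq:competitor} with an admissible drift.
\begin{enumerate}[(i)]
\item For every $m\in\real$ and $\rho>0$, with $\kappa=\sqrt{m^2+2\rho}$,
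\begin{equation}\label{eq:laplace}
w^+\phi^+(\rho)+w^-\phi^-(\rho)\ge1,\qquad
w^\pm:=e^{\mp m}\Big(\cosh\kappa\pm\frac m\kappa\sinh\kappa\Big).
\end{equation}
Equality holds for the unbiased single-stage model with drift $m$.
\item The mean decision time satisfies $\expt[\tau]\le\Lambda(P^+)$.
\end{enumerate}
\end{corollary}

\section{Time-varying thresholds}\label{sec:thresholds}

Both halves of \eqref{eq:main} have versions for moving thresholds, including thresholds that jump.

\begin{theorem}\label{thm:thresholds}
Consider the model of \S\ref{subsec:model} with thresholds $\pm\zeta(t)$.
\begin{enumerate}[(i)]
\item For every deadline $T\in(0,\infty)$,
\begin{equation}\label{eq:lower}
\expt\big[\zeta(\tau)^2\Lambda(\pi(\tau));\,\tau\le T\big]\le\expt\big[v(\min\{\tau,T\})\big].
\end{equation}
\item If $\zeta$ is nonincreasing, then
\begin{equation}\label{eq:collapse}
\expt\int_0^\tau\frac{\sigma(t)^2}{\zeta(t)^2}\,dt\le\Lambda(P^+).
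\end{equation}
\end{enumerate}
\end{theorem}

Part (i) is proved in \ref{app:lower} and part (ii) in \ref{app:upper}. Letting $T\to\infty$ in \eqref{eq:lower} gives the lower bound of Theorem~\ref{thm:main}.

The limiting form of \eqref{eq:lower} is attained for every bounded continuous threshold function. Indeed, let $x_0=0$ and $\mu/\sigma^2\equiv s\neq0$. The log odds of the upper response at time $t$ are then $2s\zeta(t)$; see \citet{Fudenberg2020}. By \eqref{eq:tanh} and optional sampling,
\[
\expt[\zeta(\tau)^2\Lambda(\pi(\tau))]=\frac{\expt[\zeta(\tau)\tanh(s\zeta(\tau))]}{s}=\frac{\expt[x(\tau)]}{s}=\expt[v(\tau)].
\]

\section{Examples}\label{sec:examples}

Throughout this section $\zeta$ and $\sigma$ are constant.

\subsection{The attainable pairs of speed and accuracy}

As the drift profile and starting point vary, the pair $(P^+,\expt[\tau])$ fills exactly the region
\[
\big\{(p,t):\ 0<p<1,\ \ 0<t\le\zeta^2\Lambda(p)/\sigma^2\big\}.
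\]
Theorem~\ref{thm:main} gives one inclusion. For the other, fix $p$, and for each $s$ choose $x_0$ so that the single-stage model has $P^+=p$. The right side of \eqref{eq:biased} is continuous in $s$, equals $\zeta^2\Lambda(p)$ when $x_0=0$, and tends to zero as $|s|\to\infty$. Thus no number of stages produces a pair that a single stage with a suitable starting point cannot produce.

Since $\Lambda$ decreases on $[1/2,1]$, no time-dependent model is more accurate than the unbiased single-stage model with nonnegative drift and the same $\zeta$, $\sigma$ and mean decision time.

\subsection{Accuracy and the average drift}

Let $x_0=0$, and let $\bar\mu=\expt[\int_0^\tau\mu(t)\,dt]/\expt[\tau]$ be the average drift over all time spent deciding. Optional sampling gives $\zeta(2P^+-1)=\bar\mu\,\expt[\tau]$. The upper bound therefore yields
\[
\Big|\log\frac{P^+}{P^-}\Big|\le\frac{2\zeta|\bar\mu|}{\sigma^2}.
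\]
The single-stage formula for the log odds, evaluated at the average drift, can only overstate their magnitude. This applies to the alternating and gradually increasing drifts considered by \citet{Srivastava2017}.

\subsection{Measuring the threshold without knowing the drift}

Rearranging \eqref{eq:intro} gives
\begin{equation}\label{eq:bracket}
\sqrt{\frac{\expt[\tau]}{\Lambda(P^+)}}\;\le\;\frac\zeta\sigma\;\le\;\sqrt{\frac{\expt[\tau]}{\expt[\Lambda(\pi(\tau))]}} .
\end{equation}
This interval can be narrow even when accuracy depends strongly on decision time. Suppose that $P^+=0.75$ and $0.6\le\pi(t)\le0.9$ for all $t$. By concavity, $\expt[\Lambda(\pi(\tau))]\ge(\Lambda(0.6)+\Lambda(0.9))/2$, and so
\[
1.048\,\sqrt{\expt[\tau]}\le\zeta/\sigma\le1.081\,\sqrt{\expt[\tau]},
\]
whatever the drift profile and starting point.

If $\pi$ is constant, the two ends of \eqref{eq:bracket} coincide. By the equality case of Theorem~\ref{thm:main}, errors and correct responses then have the same decision time distribution only in the unbiased single-stage model.

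\subsection{Variability within and across trials}

Suppose that the drift profile and starting point are drawn afresh on each trial, independently of $W$. Conditioning on them and using the concavity of $\Lambda$ shows that the upper bound in \eqref{eq:intro} still holds.

The lower bound distinguishes the two kinds of variability. Let $x_0=0$, and let the drift be constant within a trial but have a nondegenerate distribution across trials, as in \citet{Ratcliff1978}. Write $p_\mu$ for the accuracy at drift $\mu$. By \S\ref{sec:single}, $\pi(\tau)=\expt[p_\mu\mid\tau]$. The conditional law of $\mu$ given $\tau$ is nondegenerate, because all the single-stage densities are positive. Strict concavity gives
\[
\sigma^2\expt[\tau]/\zeta^2=\expt[\Lambda(p_\mu)]<\expt[\Lambda(\pi(\tau))].
\]
The lower bound is strictly reversed. Consequently, no deterministic drift profile with a fixed starting point reproduces this distribution of choices and decision times at the same value of $\zeta/\sigma$. Any that reproduces it must use a strictly smaller value.

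\section{Discussion}\label{sec:discussion}

Work on time-dependent decision models has concentrated on computing the predictions of a specified model. The available methods use partial differential equations \citep{Ratcliff1980}, integral equations \citep{Smith2000}, Markov chains \citep{Diederich2003}, and stagewise recursions \citep{Srivastava2017,Liu2025}. Theorems~\ref{thm:main} and~\ref{thm:thresholds} complement these methods with predictions shared by all drift profiles.

Three earlier results are closest to ours. First, the inequality of \citet{Anderson1955} for shifted symmetric convex sets gives $\expt[v(\tau)]\le\zeta^2$ for every deterministic drift. It ignores accuracy, and agrees with our upper bound only at $P^+=1/2$. Second, the Kearns--Saul inequality is the single-stage case of that bound. Third, \citet{Fudenberg2020} combine log odds with optional sampling to identify a constant drift and a moving threshold. Their calculation gives the case of equality described in \S\ref{sec:thresholds}. To our knowledge, neither inequality in \eqref{eq:main} was known for time-varying drift. Single-stage comparisons need not extend in this way: \citet{Geng2024} show that the exit time decreases stochastically with the size of a constant drift, and note that this fails for time-dependent drifts.

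The proof of Theorem~\ref{thm:osi} applies the maximum principle to a function of two space variables. This device is familiar from, e.g., \citet{Andrews2011}, although the function used here is different. It also uses the log-concavity theorem of \citet{Prekopa1973}. The proof of the lower bound is separate. It follows a variational functional of the undecided paths along the heat flow.

The results have some limits. They concern the exact distribution of decision times, so applying \eqref{eq:bracket} to response times requires a treatment of non-decision time and sampling error. In particular, pooling times into bins can only increase $\expt[\Lambda(\pi(\tau))]$, so the upper end of \eqref{eq:bracket} is not guaranteed for binned data. We have not classified all cases of equality in the lower bound, and both proofs are specific to one-dimensional evidence.

\appendix

\section{Derivation of the optional sampling inequality}\label{app:osi}

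We prove Theorem~\ref{thm:osi}. Equality for the reference model is ordinary optional sampling. For the inequality, assume until Step 4 that $b$ is smooth, that $x_0=x_*$, and that $b(t,x)=\mu_*(t)$ for $t\le\delta$, for some $\delta>0$.

\paragraph{Step 1: the auxiliary functions}
Let $u(t,\cdot)$ be the density of $x(t)$ on $\{\tau>t\}$. We use classical regularity theory, the strong maximum principle and the boundary point lemma \citep{Friedman1964}. They show that $u$ is smooth on $(0,\infty)\times[-1,1]$ and positive for $|x|<1$, and that
\[
u_t=\tfrac12u_{xx}-(bu)_x,\qquad u(t,\pm1)=0,\qquad f^\pm(t)=\mp\tfrac12u_x(t,\pm1)>0 .
\]
Hence $U(t,x):=F^-(t)+\int_{-1}^xu(t,z)\,dz$ satisfies
\[
U_t=\tfrac12U_{xx}-bU_x,\qquad U(t,-1)=F^-(t),\qquad U(t,1)=1-F^+(t).
\]
Let $Z$ solve the equation of the \emph{reference} model with these same boundary values:
\[
Z_t=\tfrac12Z_{yy}-\mu_*Z_y,\qquad Z(t,\pm1)=U(t,\pm1),\qquad Z(\delta/2,\cdot)=U(\delta/2,\cdot).
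\]
Then $Z=U$ for $\delta/2\le t\le\delta$, the function $Z$ is smooth up to $y=\pm1$, and $0\le Z\le1$.

Let $u_*$ be the density of the undecided paths in the reference model, and put $k=\partial_y\log u_*$. Then
\begin{equation}\label{eq:k}
k_t-\tfrac12k_{yy}+\mu_*k_y=kk_y,\qquad k_y\le0 .
\end{equation}
The equation follows from the forward equation for $u_*$. For the inequality, recall that marginals of log-concave functions are log-concave \citep{Prekopa1973}. If the thresholds are enforced at only finitely many times, the undecided density is a marginal of a Gaussian density restricted to a box, and so is log-concave. The density $u_*(t,\cdot)$ is a decreasing limit of such densities.

\paragraph{Step 2: a two-point inequality}
For $t\ge\delta$, $x\in[-1,1]$ and $y\in(-1,1)$, define
\[
\eta(t,x,y)=Z_y(t,y)-u(t,x)-k(t,y)\big(Z(t,y)-U(t,x)\big).
\]
We claim that $\eta\ge0$. Put $\partial=\partial_x+\partial_y$ and
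\[
\mathcal L=\partial_t-\tfrac12\partial^2+b(t,x)\partial_x+\mu_*(t)\partial_y .
\]
With $E=Z(t,y)-U(t,x)$ we have $\eta=\partial E-kE$. Moreover $\mathcal LE=0$, $\mathcal L(\partial E)=b_xu$, and, by \eqref{eq:k}, $\mathcal L(kE)=kk_yE-k_y\,\partial E$. Therefore
\begin{equation}\label{eq:eta}
\mathcal L\eta=b_xu+k_y\eta\ge k_y\eta .
\end{equation}
Fix $T>\delta$. We examine the boundary of $[\delta,T]\times[-1,1]\times(-1,1)$, omitting $t$ from the arguments.
\begin{enumerate}[(i)]
\item At $t=\delta$ we have $Z=U$ and $u=u_*$. Since $k$ is nonincreasing,
\[
\eta=\int_x^y\big(k(z)-k(y)\big)u_*(z)\,dz\ge0 .
\]
\item At $x=\pm1$ we have $\eta_x=-u_x=\pm2f^\pm$. So $\eta$ strictly decreases as $x$ moves inward, and no minimum lies on these faces.
\item As $y\to-1$ we have $k=(1+y)^{-1}+O(1)$, uniformly in $t\in[\delta,T]$. Write
\[
\eta=\big[Z_y(y)-k(y)(Z(y)-Z(-1))\big]+\big[k(y)(U(x)-U(-1))-u(x)\big].
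\]
The first bracket tends to zero uniformly. Let $C$ bound $|u_x|$ on $[\delta,T]\times[-1,1]$. Since $u\ge0$ and $u(-1)=0$, we have $U(x)-U(-1)\ge u(x)^2/(2C)$. The second bracket is therefore at least $-C/(2k(y))$, which tends to zero. Thus $\liminf_{y\to-1}\inf_{t,x}\eta\ge0$. The case $y\to1$ is symmetric.
\end{enumerate}
Suppose that $\eta$ is negative somewhere. For small $\varepsilon>0$, the function $\eta+\varepsilon(t-\delta)$ then attains a negative minimum at a point with $t>\delta$ and $|x|,|y|<1$. There $\eta_t\le-\varepsilon$, $\eta_x=\eta_y=0$ and $\partial^2\eta\ge0$, so $\mathcal L\eta<0$. But $k_y\eta\ge0$ at that point, contradicting \eqref{eq:eta}. This proves the claim.

On the diagonal $x=y$ we have $\eta=u_*\,\partial_y\big((Z-U)/u_*\big)$. Hence $(Z-U)/u_*$ is nondecreasing on $(-1,1)$. Its numerator and denominator vanish at both ends, as does $u$. Comparing the two limits by l'H\^opital's rule gives
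\begin{equation}\label{eq:flux}
\frac{Z_y(t,-1)}{f_*^-(t)}+\frac{Z_y(t,1)}{f_*^+(t)}\le0,\qquad t\ge\delta .
\end{equation}

\paragraph{Step 3: integration against $V$}
Put
\[
H(t)=\expt[V(\tau,x(\tau));\tau\le t]+\int_{-1}^1V(t,y)Z_y(t,y)\,dy .
\]
The process coincides with the reference model until time $\delta$, so $H(\delta)=V(0,x_*)$. Since $Z_t(t,\pm1)=\mp f^\pm(t)$, two integrations by parts give
\[
H'(t)=\int_{-1}^1(V_tZ_y-V_yZ_t)\,dy
=\int_{-1}^1\big(V_t+\tfrac12V_{yy}+\mu_*V_y\big)Z_y\,dy-\tfrac12\big[V_yZ_y\big]_{-1}^{1}.
\]
The last integral vanishes by (a). By (b), the remaining term is $\frac12f_*^-(t)V_y(t,-1)\ge0$ times the left side of \eqref{eq:flux}. Thus $H'\le0$. Finally,
\[
\int_{-1}^1VZ_y\,dy=[VZ]_{-1}^1-\int_{-1}^1V_yZ\,dy\longrightarrow0\qquad(t\to\infty),
\]
by (a) and $0\le Z\le1$. The desired inequality follows.

\paragraph{Step 4: removing the extra assumptions}
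Let $b$ be admissible and $x_0$ arbitrary. Extend $b$ by its values at $x=\pm1$ for $|x|>1$, and by zero for $t<0$. Its mollifications $\tilde b_n$ are smooth and nondecreasing in $x$. On bounded time intervals they are uniformly bounded and uniformly Lipschitz in $x$, and $\int_0^T\sup_x|\tilde b_n-b|\,dt\to0$.

Choose a smooth $\chi_n(t)\in[0,1]$ that equals $1$ for $t\le1/n$ and $0$ for $t\ge2/n$, and a smooth probability density $\omega_n$ supported in $(1/n,2/n)$. Let $x_n$ start at $x_*$ and be driven by $W$, with drift
\[
b_n=\chi_n\mu_*+(1-\chi_n)\tilde b_n+(x_0-x_*)\,\omega_n .
\]
Steps 1--3 apply to $x_n$. On $[0,2/n]$ its path stays within $o(1)$ of the segment joining $x_*$ to $x_0$. By Gronwall's inequality, $\sup_{[2/n,T]}|x_n-x|\to0$ for each $T$.

Almost surely on $\{\tau<\infty\}$, the path $x$ leaves $[-1,1]$ immediately after $\tau$. Hence the decision times of $x_n$ converge to $\tau$ in $[0,\infty]$, and the responses eventually agree when $\tau<\infty$. Since $V$ is bounded and vanishes as $t\to\infty$, bounded convergence completes the proof. \qed

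\section{Derivation of the upper bounds}\label{app:upper}

\paragraph{Proof of Corollary~\ref{cor:laplace}}
Take $\mu_*\equiv m$ and $x_*=0$, so that $f_*^+=e^{2m}f_*^-$. Define
\[
V^\rho(t,x)=-e^{-\rho t-mx}\,\frac{\kappa\cosh\kappa x+m\sinh\kappa x}{2\rho\sinh\kappa}.
\]
This is a linear combination of the functions $e^{-\rho t+(-m\pm\kappa)x}$, so it satisfies (a). Its derivative is $V_x^\rho=-e^{-\rho t-mx}\sinh(\kappa x)/\sinh\kappa$. Both sides of the equality in (b) are therefore $e^{m}f_*^-(t)e^{-\rho t}\ge0$. Writing $G(m,\rho)=w^+\phi^++w^-\phi^--1$, we obtain from Theorem~\ref{thm:osi} that
\begin{equation}\label{eq:deficit}
R(m,\rho):=V^\rho(0,0)-\expt[V^\rho(\tau,x(\tau));\tau<\infty]=\frac{\kappa\,G(m,\rho)}{2\rho\sinh\kappa}\ge0 .
\end{equation}
This proves (i).

With $m=0$, (i) reads $\expt[e^{-\rho\tau}]\ge1/\cosh\sqrt{2\rho}$. Letting $\rho\to0$ shows that $\tau<\infty$ almost surely and $\expt[\tau]\le1$. Now take $m=m_0:=\frac12\log(P^+/P^-)$, so that $P^\pm=e^{\pm m_0}/(2\cosh m_0)$. As $\rho\to0$, we have $w^\pm\to1$ and
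\[
w^+P^++w^-P^-=\frac{\cosh\kappa}{\cosh m_0}=1+\rho\,\frac{\tanh m_0}{m_0}+O(\rho^2).
\]
Also $(P^\pm-\phi^\pm(\rho))/\rho\to\expt[\tau;\,x(\tau)=\pm1]$. By \eqref{eq:tanh},
\begin{equation}\label{eq:limit}
0\le\lim_{\rho\to0}G(m_0,\rho)/\rho=\Lambda(P^+)-\expt[\tau],
\end{equation}
which is (ii). \qed

\paragraph{The upper bound in Theorem~\ref{thm:main}}
Measure evidence in units of $\zeta$ and time by $v(t)/\zeta^2$. This gives a model with unit thresholds, unit diffusion rate and the locally bounded deterministic drift $\zeta\mu/\sigma^2$. Corollary~\ref{cor:laplace}(ii) gives the bound. If $x_0=0$ and $\mu/\sigma^2$ is constant, the rescaled model is an unbiased single-stage model, and both bounds are equalities by \S\ref{sec:single}.

Conversely, suppose that $\zeta=\sigma=1$ and $\expt[\tau]=\Lambda(P^+)$. For $\rho<\rho'$, the function $V^\rho-V^{\rho'}$ also satisfies (a) and (b), because $e^{-\rho t}\ge e^{-\rho't}$. Hence $R(m_0,\rho)$ is nonincreasing in $\rho$. It is nonnegative, and it tends to zero as $\rho\to0$ by \eqref{eq:deficit} and \eqref{eq:limit}. So $G(m_0,\rho)=0$ for every $\rho$. Since $G(m,\rho)\ge0$ for all $m$, we also have $\partial_mG(m_0,\rho)=0$.

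These are two linear equations for $(\phi^+(\rho),\phi^-(\rho))$. They are independent for large $\rho$, because
\[
\partial_m\log\frac{w^+}{w^-}=-2+2\,\partial_m\operatorname{artanh}\Big(\frac m\kappa\tanh\kappa\Big)\longrightarrow-2\qquad(\rho\to\infty).
\]
The unbiased single-stage model with drift $m_0$ also attains the upper bound, so it satisfies the same two equations. By uniqueness of Laplace transforms, $(\tau,x(\tau))$ has the same law in the two models. In particular, $x(\tau)$ is independent of $\tau$, and $\expt[x(\tau)-m_0\tau]=0$ and $\expt[e^{-2m_0x(\tau)}]=1$.

Let $\Delta(t)=x_0+\int_0^t\mu-m_0t$, so that $x(t)=\Delta(t)+m_0t+W(t)$. Since $\expt[W(\tau)]=0$, we have $\expt[\Delta(\tau)]=0$. If $m_0\ne0$, then
\[
1\ge\expt\big[e^{-2m_0W(\tau)-2m_0^2\tau}\big]=\expt\big[e^{-2m_0x(\tau)}e^{2m_0\Delta(\tau)}\big]=\expt\big[e^{2m_0\Delta(\tau)}\big],
\]
and strict convexity forces $\Delta(\tau)=0$ almost surely. If $m_0=0$, the same conclusion follows from $1=\expt[\tau]=\expt[W(\tau)^2]=1+\expt[\Delta(\tau)^2]$. As $\Delta$ is continuous and $\tau$ has full support, $\Delta\equiv0$. Thus $x_0=0$ and $\mu=m_0$ almost everywhere. \qed

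\paragraph{Proof of Theorem~\ref{thm:thresholds}(ii)}
First let $\zeta$ be Lipschitz. The process $y=x/\zeta$ has thresholds $\pm1$ and satisfies
\[
dy=\Big(\frac\mu\zeta-\frac{\zeta'}{\zeta}\,y\Big)dt+\frac\sigma\zeta\,dW .
\]
Because $\zeta'\le0$, its drift on the time scale $\int_0^t\sigma^2/\zeta^2$ is admissible. Corollary~\ref{cor:laplace}(ii) gives \eqref{eq:collapse}.

In general, set $\zeta(t)=\zeta(0)$ for $t<0$ and let $\zeta_n(t)=n\int_{t-1/n}^t\zeta$. These functions are Lipschitz and nonincreasing, and $\zeta(t)\le\zeta_n(t)\le\zeta(t-1/n)$. Their decision times satisfy $\tau\le\tau_n<\infty$. Almost surely there are times $t>\tau$ arbitrarily close to $\tau$ with $|x(t)|>|x(\tau)|\ge\zeta(\tau)$, and for each such $t$ we have $\zeta_n(t)\le\zeta(\tau)$ eventually. Hence $\tau_n\to\tau$ and the responses eventually agree. Fatou's lemma gives \eqref{eq:collapse}. \qed

\section{Derivation of the lower bound}\label{app:lower}

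We prove Theorem~\ref{thm:thresholds}(i). After a change of time we may take $\sigma\equiv1$. The idea is to ask how much the undecided paths could contribute to the left side of \eqref{eq:lower} if the two thresholds were swept inward instantaneously. We show that diffusion increases this amount at a rate no greater than the undecided probability.

\paragraph{Step 1: quantiles of the undecided paths}
Let $M(t)=\int_0^t\mu$. Put $Y(t)=x_0+W(t)$ for $t<\tau$, and $Y(t)=\pm\infty$ for $t\ge\tau$ according to the response. In this appendix, $U(t,z)=\prob[Y(t)\le z]$. Let
\[
D=\big\{(t,z):\ t>0,\ |z+M(t)|<\min\{\zeta(t),\zeta(t-)\}\big\}.
\]
This set is open. Its section $D_t$ contains $Y(t)$ almost surely on $\{\tau>t\}$, and every subinterval of $D_t$ has positive probability.

Take a closed rectangle $[t',t'']\times[z',z'']\subset D$ and a smooth function $\varphi$ with $\varphi'$ supported in $(z',z'')$. By It\^o's formula, $\varphi(Y(t))-\frac12\int_{t'}^t\varphi''(Y)$ is a martingale on $[t',t'']$. Hence $U_t=\frac12U_{zz}$ on $D$ in the sense of distributions, and so $U$ is smooth there. Its derivative $u=U_z$ is positive on $D$ by the strong maximum principle.

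Thus $U(t,\cdot)$ maps $D_t$ diffeomorphically onto
\[
I(t)=\big(F^-(t),\,1-F^+(t)\big),
\]
an interval of length $\prob[\tau>t]$. Let $Q(t,\cdot)$ be the inverse map. For a compact interval $K\subset I(t')$, the implicit function theorem shows that $Q$ is smooth on $(0,t']\times K$, with
\begin{equation}\label{eq:Q}
Q_t(t,p)=-\frac{u_z}{2u}\big(t,Q(t,p)\big).
\end{equation}
Since $K\subset(0,1)$, we also have $Q(t,\cdot)\to x_0$ uniformly on $K$ as $t\to0$.

\paragraph{Step 2: sweeps}
A \emph{sweep} of a nondegenerate compact interval $K\subset I(t)$ is a Lipschitz curve $\gamma=(q,p)$, with $q$ nonincreasing and $p$ nondecreasing, that starts at a point with $q=p$ and ends at $(\min K,\max K)$. Define
\[
J(t,\gamma)=\frac12\int\big(Q(t,p)-Q(t,q)\big)^2L(p',-q'),\qquad
\Psi(t,K)=\sup_\gamma J(t,\gamma).
\]
The integral is over the parameter of the curve. By homogeneity of $L$, it does not depend on the parameterization. We set $Q(0,\cdot)=x_0$ and $\Psi(0,K)=0$.

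\begin{lemma}\label{lem:sweep}
If $0\le t<t'$ and $K\subset I(t')$, then $\Psi(t',K)\le\Psi(t,K)+(t'-t)|K|$.
\end{lemma}

\begin{proof}
Every sweep satisfies $\int L(p',-q')\le|K|/2$. So $\Psi(\cdot,K)$ is locally Lipschitz on $(0,t']$ and continuous at $0$. It suffices to show that at each time $t\in(0,t')$ there is a maximizing sweep $\gamma$ with
\begin{equation}\label{eq:goal}
\partial_tJ(t,\gamma)\le|K|,
\end{equation}
since $\partial_t\Psi=\partial_tJ(t,\gamma)$ wherever $\Psi$ is differentiable. Fix $t$ and omit it from the notation.

\emph{Existence and smoothness of a maximizer.}
Write $x=Q(p)$ and $y=Q(q)$, and parameterize a sweep by its width $a=x-y\in[0,\bar a]$, where $\bar a=|Q(K)|$. A sweep is then a Lipschitz function $x(a)$ with $c:=x'\in[0,1]$ and $x(\bar a)=\max Q(K)$. We have $J=\int_0^{\bar a}\mathcal F(a,x,c)\,da$, where
\[
\mathcal F(a,x,c)=\tfrac12a^2L\big(u(x)c,\ u(x-a)(1-c)\big).
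\]
The integrand is continuous and concave in $c$. A maximizer therefore exists, by the Arzel\`a--Ascoli theorem and weak upper semicontinuity of concave integrals.

The integral formula for $L$ shows that $\mathcal F_x$ is continuous and $|\mathcal F_x|\le Ca^2$. Along the maximizer, put $\psi(a)=\int_0^a\mathcal F_x$. Given another sweep $\tilde x$, with derivative $\tilde c$, compare $x$ with $x+\varepsilon(\tilde x-x)$. Using concavity in $c$ and letting $\varepsilon\downarrow0$, we find
\[
\int_0^{\bar a}\big[\mathcal F(a,x,\tilde c)-\mathcal F(a,x,c)-\psi\,(\tilde c-c)\big]\,da\le0 .
\]
So $c(a)$ maximizes $\tilde c\mapsto\mathcal F(a,x(a),\tilde c)-\psi(a)\tilde c$ for almost every $a$.

For $a>0$ and $0<c<1$ we have $\mathcal F_{cc}<0$. Also $\mathcal F_c/a^2$ tends uniformly to $+\infty$ as $c\to0$ and to $-\infty$ as $c\to1$. Since $|\psi|\le Ca^3$, it follows that $c$ stays in a compact subset of $(0,1)$ and is the unique solution of $\mathcal F_c=\psi$. By the implicit function theorem, $(x,\psi)$ solves a smooth differential equation on $(0,\bar a]$, so the maximizer is smooth there.

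\emph{The Euler--Lagrange equation.}
Primes now denote derivatives in $a$ along the maximizer. Put
\[
u_1=u(x),\quad u_2=u(y),\quad \xi_1=cu_1,\quad \xi_2=(1-c)u_2,\quad L=L(\xi_1,\xi_2),
\]
\[
A_i=\tfrac12a^2\,\frac{\partial L}{\partial\xi_i},\qquad \alpha_i=\frac{aL}{\xi_i}\qquad(i=1,2).
\]
Then $\mathcal F_c=A_1u_1-A_2u_2$ and $\mathcal F_x=A_1u_1'-A_2u_2'$. The equation $(\mathcal F_c)'=\mathcal F_x$ becomes $A_1'u_1=A_2'u_2$. Differentiating Euler's identity $\frac12a^2L=A_1\xi_1+A_2\xi_2$ gives $A_1'\xi_1+A_2'\xi_2=aL$. Together these yield
\begin{equation}\label{eq:EL}
A_1'u_1=A_2'u_2=aL,\qquad\text{and so}\quad A_1'=c\,\alpha_1 .
\end{equation}

\emph{A pointwise inequality.}
Let $r=\log(\xi_1/\xi_2)$ and $\theta=r/a$. As functions of $(a,\theta)$,
\[
\alpha_1=\frac{1-e^{-\theta a}}{\theta},\qquad A_1=\frac{\theta a-1+e^{-\theta a}}{2\theta^2},
\]
and $\alpha_2,A_2$ are obtained by replacing $\theta$ with $-\theta$. All of these are smooth at $\theta=0$. Define
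\[
g=a^2\,\frac{r\coth(r/2)-2}{2r^2},\qquad h=a\,\frac{\sinh r-r}{4r\sinh^2(r/2)} .
\]
Both are positive and even in $r$, with values $a^2/12$ and $a/6$ at $r=0$. Direct substitution gives
\begin{gather}
\alpha_1=a-2\theta A_1,\qquad \alpha_2=a+2\theta A_2,\label{eq:id1}\\
\partial_aA_1=\tfrac12\alpha_1,\qquad\partial_\theta A_1=-g\alpha_1,\label{eq:id2}\\
A_1=g+h\alpha_1,\qquad A_2=g+h\alpha_2.\label{eq:id3}
\end{gather}
Put $d=c-\frac12$. By \eqref{eq:EL} and \eqref{eq:id2}, $\theta'=-d/g$. Differentiating \eqref{eq:id1} and using $A_1'u_1=A_2'u_2$, we get
\[
\tfrac12(\alpha_1'u_1+\alpha_2'u_2)=\tfrac12(u_1+u_2)+\frac dg(A_1u_1-A_2u_2).
\]
Subtract $\xi_1+\xi_2=\frac12(u_1+u_2)+d(u_1-u_2)$ and apply \eqref{eq:id3}. Since $\alpha_1u_1=aL/c$ and $\alpha_2u_2=aL/(1-c)$,
\begin{equation}\label{eq:pointwise}
\tfrac12(\alpha_1'u_1+\alpha_2'u_2)-(\xi_1+\xi_2)=\frac{d\,h}{g}(\alpha_1u_1-\alpha_2u_2)=-\frac{2d^2h\,aL}{g\,c(1-c)}\le0 .
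\end{equation}

\emph{The time derivative.}
Keep the sweep fixed in the coordinates $(q,p)$. By \eqref{eq:Q},
\[
\partial_tJ=\frac12\int_0^{\bar a}aL\Big(\frac{u_z(y)}{u(y)}-\frac{u_z(x)}{u(x)}\Big)da=-\frac12\int_0^{\bar a}(\alpha_1u_1'+\alpha_2u_2')\,da .
\]
Integrate by parts over $[\varepsilon,\bar a]$. The boundary term at $\bar a$ is negative. The one at $\varepsilon$ is $O(\varepsilon)$, because $c$ stays away from $0$ and $1$. Using \eqref{eq:pointwise} and letting $\varepsilon\to0$, we obtain $\partial_tJ\le\int_0^{\bar a}(\xi_1+\xi_2)\,da=|K|$. This is \eqref{eq:goal}.
\end{proof}

\paragraph{Step 3: summing over short stages}
Let $t_j=jT/n$, and let $K_j$ be the closure of $I(t_j)$. Since $F^\pm$ are strictly increasing, $K_{j+1}\subset I(t_j)$. For $1\le j\le n-1$, put
\[
\Psi_j=\Psi(t_j,K_{j+1}),\qquad a_j=|Q(t_{j-1},K_{j+1})|,\qquad \Delta_j^\pm=F^\pm(t_{j+1})-F^\pm(t_j),
\]
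and put $\Psi_0=a_0=0$.

A sweep of $K_{j+1}$ can be extended to a sweep of $K_j$ by appending a straight segment. At time $t_{j-1}$, the width along that segment is at least $a_j$. This observation and Lemma~\ref{lem:sweep} give, respectively,
\begin{align*}
\Psi_{j-1}&\ge\Psi(t_{j-1},K_{j+1})+\tfrac12a_j^2L(\Delta_j^+,\Delta_j^-),\\
\Psi_j&\le\Psi(t_{j-1},K_{j+1})+\frac Tn\,\prob[\tau>t_{j+1}].
\end{align*}
Subtracting, summing over $j$ and using $\Psi_{n-1}\ge0$, we obtain
\[
\sum_{j=1}^{n-1}\tfrac12a_j^2L(\Delta_j^+,\Delta_j^-)\le\int_0^T\prob[\tau>t]\,dt=\expt[\min\{\tau,T\}].
\]
By concavity and homogeneity, $L(\Delta_j^+,\Delta_j^-)\ge\frac12\expt[\Lambda(\pi(\tau));\,t_j<\tau\le t_{j+1}]$. Writing $a^{(n)}(t)=a_j$ for $t_j<t\le t_{j+1}$, we conclude that
\begin{equation}\label{eq:discrete}
\expt\big[\tfrac14a^{(n)}(\tau)^2\Lambda(\pi(\tau));\,\tau\le T\big]\le\expt[\min\{\tau,T\}].
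\end{equation}

Fix $t\in(0,T]$ and $z\in D_t$, and let $j$ be the index with $t_j<t\le t_{j+1}$. As $n\to\infty$, $U(t_{j-1},z)\to U(t,z)\in I(t)$. By right-continuity of $F^\pm$, the endpoints of $K_{j+1}$ converge to those of $I(t)$. Hence $z\in Q(t_{j-1},K_{j+1})$ for large $n$, and so
\[
\liminf_{n\to\infty}a^{(n)}(t)\ge|D_t|=2\min\{\zeta(t),\zeta(t-)\}.
\]
At the decision time, $\zeta(\tau)\le|x(\tau)|\le\zeta(\tau-)$, so this minimum is $\zeta(\tau)$. Fatou's lemma applied to \eqref{eq:discrete} gives \eqref{eq:lower}. \qed

\section{The time-dependent Ornstein--Uhlenbeck model}\label{app:ou}

Consider
\[
dx(t)=\big(\mu(t)-\lambda(t)x(t)\big)\,dt+\sigma(t)\,dW(t),
\]
with constant thresholds $\pm\zeta$, the assumptions of \S\ref{subsec:model}, and a deterministic, measurable, locally bounded $\lambda$. Each sign of $\lambda$ preserves one half of Theorem~\ref{thm:main}.

\begin{corollary}
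\begin{enumerate}[(i)]
\item If $\lambda\le0$ (self-excitation), then $\expt[v(\tau)]\le\zeta^2\Lambda(P^+)$.
\item If $\lambda\ge0$ (leak), then $\expt[v(\tau)]\ge\zeta^2\expt[\Lambda(\pi(\tau));\tau<\infty]$.
\end{enumerate}
\end{corollary}

\begin{proof}
In case (i) the rescaled drift is admissible, and Corollary~\ref{cor:laplace}(ii) applies.

For (ii), let $\Gamma(t)=\int_0^t\lambda$. The process $e^{\Gamma}x$ is a time-dependent Wiener model with diffusion rate $\sigma e^{\Gamma}$ and thresholds $\pm\zeta e^{\Gamma}$. It has the same decision time and response as $x$. Define the signed measure
\[
\nu(dt)=\sigma(t)^2\prob[\tau>t]\,dt-\zeta^2\Lambda(\pi(t))\,\prob[\tau\in dt].
\]
Theorem~\ref{thm:thresholds}(i) says that $N(T):=\int_{(0,T]}e^{2\Gamma}d\nu\ge0$ for every $T$. Integration by parts gives
\[
\nu((0,T])=e^{-2\Gamma(T)}N(T)+\int_0^T2\lambda e^{-2\Gamma}N\,dt\ge0,
\]
and (ii) follows by letting $T\to\infty$.
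\end{proof}

Neither sign condition can be dropped. Take $\mu=x_0=0$, $\sigma=\zeta=1$ and a constant $\lambda$. Then $\pi\equiv1/2$, so both bounds equal $1$, whereas
\[
\expt[\tau]=2\int_0^1\!\!\int_0^ye^{\lambda(y^2-z^2)}\,dz\,dy .
\]
This exceeds $1$ when $\lambda>0$ and is less than $1$ when $\lambda<0$.

\end{document}
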